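# The Limits of Exploiting Covariate Similarity in Sparse Regression via Pairwise Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many convex penalties encode relations among features through pairwise terms. We determine how much they can gain over the Lasso. For uncorrelated features and any family of admissible supports, no convex pairwise penalty improves on the best weighted Lasso by more than a factor of 3, in worst-case sample size or prediction risk. The constant is sharp, and OSCAR attains it asymptotically. For interactions among $r$ features we find the exact constant, which grows like $r^2$. The Pairwise Elastic Net gains nothing to first order, whatever its matrix. For correlated features, clusters of size $r+1$ make every $r$-wise convex penalty pay the condition number, as the Lasso does. Finally, on some designs, interactions among a constant fraction of all features barely improve on least squares.

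## 1 INTRODUCTION

In sparse linear regression we observe $n$ responses and $p$ features, of which only $k$ carry nonzero weight. If the features are uncorrelated, the Lasso (Tibshirani, 1996) needs about $2k\log(p/k)$ observations. There are two situations in which one hopes to improve on it. We may know which features tend to be active together, and then the logarithm should be avoidable. Or the features may be strongly correlated, and then the Lasso can deteriorate although best subset selection does not.

The Group Lasso (Yuan & Lin, 2006) addresses both situations when the features come in known disjoint groups. For large groups it needs only $O(k)$ observations (Rao et al., 2011). Often, however, all we have is a graph or a matrix of similarities. This has led to many penalties of the form

$$J(\beta)=\sum_{i,j}J_{ij}(\beta_i,\beta_j).\tag{1}$$

Examples are the Fused Lasso (Tibshirani et al., 2005), OSCAR (Bondell & Reich, 2008), its graph version (Yang et al., 2012), and the Exclusive Lasso (Zhou et al., 2010).

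The Pairwise Elastic Net (PEN) of Lorbert et al. (2010), $J(\beta)=|\beta|^TP|\beta|$, has this form too. Its terms are not individually convex, although their sum is. Lorbert et al. give a matrix $P$ meant to imitate the Group Lasso, and they ask which similarity measure performs best. We take up the question behind theirs. How well can the best convex penalty of the form (1) perform, and what is gained by terms involving $r$ coefficients?

The closest earlier result concerns $r=1$. Zhang et al. (2017) construct designs on which all separable penalties predict poorly. Kelner et al. (2021, 2022) prove lower bounds for penalties $\|A\beta\|_1$, and Oymak et al. (2015) do so for combinations of given norms. Traonmilin et al. (2021) show that $\ell_1$ is optimal for unstructured sparsity under criteria based on restricted isometry. None of these results covers all penalties of the form (1).

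To see that the number of interacting coefficients matters, let the correlation matrix be block diagonal, with every block equal to

$$R_1=\begin{pmatrix}1&\varrho\\ \varrho&1\end{pmatrix}\qquad\text{or}\qquad R_2=\begin{pmatrix}1&\varrho&\varrho\\ \varrho&1&\varrho\\ \varrho&\varrho&1\end{pmatrix}.$$

With blocks $R_1$, a pairwise penalty recovers 2-sparse vectors from $O(\log p)$ observations for every $\varrho\in[0,1)$. With blocks $R_2$ and $\varrho$ close to 1, we will see that every convex pairwise penalty needs a number of observations proportional to $p$.

Our main result is a sharp comparison that holds for every family of supports. With uncorrelated features, an $r$-wise convex penalty gains at most a factor $\kappa_r$ over a weighted Lasso, where $\kappa_2=3$, $\kappa_3=5$ and $\kappa_r\asymp r^2$. We also show that matching the Group Lasso on large groups takes $r\asymp\sqrt{\log(p/k)}$. For correlated features, we extend the convex lower bounds of Zhang et al., for signals of unrestricted amplitude, from $r=1$ to $r$ proportional to $p$.

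In §2 we define the penalties and the measures of performance. The comparison is proved in §3 and shown to be sharp in §4. In §5 we apply it to the PEN, and §6 treats correlated features.

## 2 PENALTIES OF ORDER r

We work with the model $y=X\beta_*+\varepsilon$. Fix a positive definite matrix $\Sigma$, and write $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$. Let $\mathcal F$ be any family of $k$-element sets whose union is $\{1,\dots,p\}$. The admissible signals are

$$\mathcal M=\{\beta\in\mathbb R^p:\operatorname{supp}\beta\subseteq S\text{ for some }S\in\mathcal F\}.$$

A *penalty* is a convex function $J:\mathbb R^p\to\mathbb R$, which may depend on $\Sigma$ and $\mathcal F$ in any way. A *weighted Lasso* is a penalty $J_\lambda(\beta)=\sum_j\lambda_j|\beta_j|$ with $\lambda_j\ge0$. Throughout, $z$ is a standard Gaussian vector, and $x_A$ is $x$ with its entries outside $A$ set to zero.

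A function has *order $r$* if it is a sum of functions of at most $r$ coordinates each. The summands need not be convex. A function $f$ on $\mathbb R^p$ has order $r$ if and only if

$$f(x)=\sum_{|B|\le r}\sum_{A\subseteq B}(-1)^{|B\setminus A|}f(x_A)=:\sum_{|A|\le r}c_Af(x_A).\tag{2}$$

Indeed, the sum over all $B$ equals $f(x)$ by Möbius inversion, and the inner sum annihilates any function that ignores a coordinate of $B$. Note that $\sum_A|c_A|\le3^p$. By (2), pointwise limits preserve order.

A penalty has *local order $r$* if its directional derivative $h\mapsto J'(\beta;h)$ has order $r$ at every $\beta$. Order $r$ implies local order $r$.

### 2.1 MEASURING PERFORMANCE

Define

$$\Phi(J,\beta)=\mathbb E\operatorname{dist}^2\big(z,\Sigma^{-1/2}\partial J(\beta)\big),$$

$$U(J)=\sup_{\beta\in\mathcal M}\Phi(J,\beta),\qquad N(J)=\sup_{\beta\in\mathcal M,\ 0\notin\partial J(\beta)}\ \min_{\eta\ge0}\Phi(\eta J,\beta).$$

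For constant $J$ we set $N(J)=p$. Then $N(J)\le\min\{p,U(J)\}$ always. The definition of $N$ favors the penalty, since it tunes $\eta$ to each signal and ignores signals that minimize $J$. We will bound $N$ from below and $U$ from above. The next two lemmas give these bounds their statistical meaning.

First, let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, let $\varepsilon=0$, and minimize $J(\beta)$ subject to $X\beta=y$. Suppose that $0\notin\partial J(\beta_*)$ or that $J$ is polyhedral, and put

$$\delta=\mathbb E\inf_{\eta\ge0}\operatorname{dist}^2\big(z,\eta\Sigma^{-1/2}\partial J(\beta_*)\big).$$

Then $\beta_*$ is the unique solution if $n\ge\delta+t$, and is not if $n\le\delta-t$. Each assertion fails with probability at most $C\exp(-ct^2/(\delta+t))$, for universal $C,c>0$ (Amelunxen et al., 2014, §7.1).

**Lemma 2.1.** *If $0\notin\partial J(\beta_*)$, then $\delta\le\min_{\eta\ge0}\Phi(\eta J,\beta_*)\le(\sqrt\delta+19)^2$.*

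*Proof.* The first inequality is immediate. The function $F(\eta)=\operatorname{dist}(z,\eta\Sigma^{-1/2}\partial J(\beta_*))$ is convex in $\eta\ge0$ and 1-Lipschitz in $z$. Hence each $F(\eta)$, and also $\min F$, has variance at most 1. Let $\mathbb EF$ attain its minimum $\mu$ at $\eta_0$, and let $I$ be the compact interval on which $\mathbb EF\le\mu+6$.

Consider $\min F$ and the values of $F$ at $\eta_0$, at the endpoints of $I$, and at its midpoint. By Chebyshev's inequality, for some $z$ all five differ from their means by less than 3. For this $z$, the value at each nonzero endpoint exceeds $F(\eta_0)$, so $F$ is minimized in $I$. Also $F<\mu+9$ on $I$, and $F>\mu-3$ at the midpoint. Reflecting about the midpoint and using convexity gives $F>\mu-15$ on $I$.

Thus $\sqrt\delta\ge\mathbb E\min F\ge\mu-18$, while $\Phi(\eta_0J,\beta_*)\le\mu^2+1$. □

So $N(J)$ is the sample size needed for the hardest signal, up to $O(\sqrt{N(J)})$. Foygel & Mackey (2014) prove a similar lemma under a decomposability assumption.

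Second, let $X$ be fixed with $X^TX=\Sigma$, let $\varepsilon\sim\mathcal N(0,I)$, and define

$$\hat\beta=\arg\min_\beta\tfrac12\|y-X\beta\|_2^2+J(\beta),\qquad \operatorname{Risk}(J)=\sup_{\beta_*\in\mathcal M}\mathbb E\|X(\hat\beta-\beta_*)\|_2^2 .$$

The upper bound below is known (Oymak & Hassibi, 2016). The lower bound uses large signals, as in Bellec (2018).

**Lemma 2.2.** *Every penalty satisfies $\operatorname{Risk}(J)\le U(J)$. If $J$ has order $r$, then $\operatorname{Risk}(J)\ge N(J^\infty)$ for some penalty $J^\infty$ of order $r$.*

*Proof.* Put $\theta=\Sigma^{1/2}\beta$ and $\bar J(\theta)=J(\beta)$. Then $\hat\theta$ is the proximal map of $\bar J$ applied to $\theta_*+z$. This map is 1-Lipschitz and sends $\theta_*+\partial\bar J(\theta_*)$ to $\theta_*$, which proves the first claim.

For the second, assume that the risk is finite. Fix $\beta\in\mathcal M$ and take the signal $t\beta$. By Moreau's decomposition, the error is $z-v_t$, where $v_t$ minimizes $\frac12\|z-v\|_2^2+\bar J^*(v)-t\theta^Tv$ and $\bar J^*$ is the convex conjugate. Since $\bar J^*\ge-J(0)$, every $v\in\operatorname{dom}\bar J^*$ satisfies

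$$t\,\theta^T(v-v_t)\le\tfrac12\|z-v\|_2^2+\bar J^*(v)+J(0).$$

Let $V$ be the closure of $\operatorname{dom}\bar J^*$, and let $V_\theta$ be the set of maximizers of $\theta^Tv$ over $V$. As $t\to\infty$, all limit points of $v_t$ lie in $V_\theta$. By Fatou's lemma, $\operatorname{Risk}(J)\ge\mathbb E\operatorname{dist}^2(z,V_\theta)$. In particular, $V_\theta$ is nonempty.

The support function of $V$ at $\theta$ equals $J^\infty(\beta):=\lim_{t\to\infty}J(t\beta)/t$ (Rockafellar, 1970, Theorem 13.3). Therefore $J^\infty$ is finite on $\mathcal M$, and so everywhere. It has order $r$, and $V_\theta=\Sigma^{-1/2}\partial J^\infty(\beta)$. Hence $\operatorname{Risk}(J)\ge U(J^\infty)\ge N(J^\infty)$. □

### 2.2 SELECTING A HARD SIGNAL

We next find a single signal whose subdifferential is constrained on all admissible supports at once.

**Lemma 2.3.** *Let $J$ have local order $r$. There exist a compact convex set $Z$, a number $a\ge0$, a set $S_*\in\mathcal F$, and a vector $u$ supported in $S_*$ with $\|u\|_\Sigma=1$, such that:*

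*(i) $D(h)=\max_{v\in Z}v^Th$ has order $r$, and $D(\beta)\le a\|\beta\|_\Sigma$ on $\mathcal M$;*

*(ii) $v_{S_*}=a(\Sigma u)_{S_*}$ for every $v\in Z$;*

*(iii) $a^2\le\mathbb E\operatorname{dist}^2(z,\Sigma^{-1/2}Z)\le N(J)$.*

*Proof.* For constant $J$, take $Z=\{0\}$ and $a=0$. Otherwise let

$$M(\rho)=\max\{J(\rho b):b\in\mathcal M,\ \|b\|_\Sigma\le1\}.$$

This function is convex and nondecreasing. It is unbounded, because $\mathcal M$ has convex hull $\mathbb R^p$ and a convex function bounded above on $\mathbb R^p$ is constant. Choose $\rho>0$ at which $a=M'(\rho)$ exists and is positive. Let $u$ attain the maximum, with support in $S_*\in\mathcal F$. Since $a>0$, we have $\|u\|_\Sigma=1$. Set $Z=\partial J(\rho u)$.

For $v\in Z$ and $t>0$, we have $M(t)\ge J(tu)\ge M(\rho)+(t-\rho)v^Tu$. Hence $v^Tu=a$, and in particular $0\notin Z$. For $b\in\mathcal M$ with $\|b\|_\Sigma\le1$,

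$$0\ge J(\rho b)-J(\rho u)\ge\rho(v^Tb-a).$$

This gives (i). On vectors supported in $S_*$, the functional $v$ thus attains its norm $a$ at $u$. The equality case of Cauchy–Schwarz gives (ii).

Now multiply $Z$ and $a$ by the $\eta$ that minimizes $\Phi(\eta J,\rho u)$. This preserves (i) and (ii) and gives the second inequality in (iii). The first follows by projecting onto the unit vector $\Sigma^{1/2}u$. □

Given such a set, write

$$\tilde D(h)=\tfrac12\big(D(h)+D(-h)\big),\qquad\lambda_j=\tilde D(e_j).$$

Then $\tilde D$ is a seminorm of order $r$ that obeys the bound in (i), and $\{v^Th:v\in Z\}$ is an interval of half-length $\tilde D(h)$. Thus $Z$ lies in a translate of the box $Q=\prod_j[-\lambda_j,\lambda_j]$.

We use two elementary facts. First, if $K$ is convex and symmetric, then

$$\mathbb E\operatorname{dist}^2(z,x+K)\ge\mathbb E\operatorname{dist}^2(z,K),\tag{3}$$

because the left side is convex and even in $x$. Second, the function

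$$\psi(t)=\mathbb E(|z_1|-t)_+^2=\sqrt{2/\pi}\int_0^\infty x^2e^{-(x+t)^2/2}\,dx,\qquad t\ge0,$$

is convex and decreasing. It satisfies $\psi(0)=1$ and $e^{-t^2}/3\le\psi(t)\le e^{-t^2/2}$, and $\log\psi(t)\sim-t^2/2$ as $t\to\infty$.

## 3 THE GAIN OVER THE LASSO

Let $\mathcal Q_r$ be the set of polynomials $q$ of degree less than $r$ that are nonnegative and nonincreasing on $[0,1]$ and have $q(0)=1$. Define

$$\frac1{\kappa_r}=\min_{q\in\mathcal Q_r}\int_0^1q(t)^2\,dt.\tag{4}$$

**Lemma 3.1.** *We have $\kappa_1=1$, $\kappa_2=3$, $\kappa_3=5$, and $r^2/\pi^2\le\kappa_r\le r^2$ for all $r$.*

*Proof.* Let $r\le3$, and expand $q\in\mathcal Q_r$ in powers of $1-t$. The coefficients sum to 1, and those of degree less than $r-1$ are nonnegative. Hence $q\ge(1-t)^{r-1}$, and $\kappa_r=2r-1$.

For any $r$, expansion in Legendre polynomials and Cauchy–Schwarz give $q(0)^2\le\sum_{i<r}(2i+1)\int q^2=r^2\int q^2$.

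For the lower bound, let $r\ge2$. Let $L$ be the Legendre polynomial on $[0,1]$ of degree $\ell=\lfloor r/2\rfloor$, with smallest zero $t_1$. The probability density $f\propto(L(t)/(t-t_1))^2$ has mean $t_1$, by orthogonality. So $q(t)=\int_t^1f$ lies in $\mathcal Q_r$ and satisfies $\int q^2\le\int q=t_1$. Finally, $t_1\le\sin^2(\pi/(2\ell+1))\le\pi^2/r^2$ by Bruns' inequality (Szegő, 1975, §6.21). □

The next inequality is the core of the argument. Its proof combines random arrival times, familiar from cooperative games (Owen, 1972), with a reduction to univariate polynomials in the spirit of Linial & Nisan (1990).

**Theorem 3.2.** *Let $D$ be the support function of a compact convex set $Z\subset\mathbb R^d$. If $D$ has order $r$ and $D(h)\le a\|h\|_2$ for all $h$, then the numbers $\lambda_j=\frac12(D(e_j)+D(-e_j))$ satisfy*

$$\sum_{j=1}^d\lambda_j^2\le\kappa_ra^2 .$$

*Proof.* Averaging $D$ over all sign changes of the coordinates preserves the hypotheses and the $\lambda_j$. So assume that $Z$ is invariant under sign changes.

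Draw independent uniform times $T_1,\dots,T_d\in[0,1]$, and order the coordinates by increasing time. Let $\operatorname{lex}(Z)$ be the lexicographically largest point of $Z$ in this order. That is, maximize the earliest coordinate, then maximize the next among the maximizers, and so on. Put

$$q_j(t)=\mathbb E[\operatorname{lex}(Z)_j\mid T_j=t].$$

Sign invariance gives $q_j\ge0$. If $j$ comes first, then $\operatorname{lex}(Z)_j=\lambda_j$, so $q_j(0)=\lambda_j$. Increasing $T_j$, with the other times fixed, shrinks the face over which coordinate $j$ is maximized. Hence $q_j$ is nonincreasing.

We claim that $q_j$ is a polynomial of degree less than $r$. The set $Z_A=\{v_A:v\in Z\}$ has support function $D(h_A)$. So (2) amounts to the identity of Minkowski sums

$$Z+\sum_{c_A<0}|c_A|Z_A=\sum_{c_A>0}c_AZ_A .$$

Lexicographic maxima add under Minkowski sums. Therefore $\operatorname{lex}(Z)=\sum_Ac_A\operatorname{lex}(Z_A)$.

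The $j$th entry of $\operatorname{lex}(Z_A)$ is zero unless $j\in A$, and it depends only on the order within $A$. Given $T_j=t$, a specified order of $A$ with $b$ elements before $j$ and $b'$ after it has probability $t^b(1-t)^{b'}/(b!\,b'!)$. Since $b+b'<r$, the claim follows.

By (4), $\int q_j^2\ge\lambda_j^2/\kappa_r$. All points of $Z$ have norm at most $a$, so Jensen's inequality gives

$$a^2\ge\mathbb E\|\operatorname{lex}(Z)\|_2^2\ge\sum_j\int_0^1q_j^2\ge\frac1{\kappa_r}\sum_j\lambda_j^2.\qquad\square$$

**Theorem 3.3.** *Let $\Sigma=I$ and let $\mathcal F$ be arbitrary. For every penalty $J$ of local order $r$ there is a weighted Lasso with*

$$U(J_\lambda)\le\kappa_rN(J)\quad\text{if }r\ge2,\qquad U(J_\lambda)\le N(J)+k\quad\text{if }r=1.$$

*If $J$ has order $r$, the same holds with $\operatorname{Risk}(J)$ in place of $N(J)$.*

*Proof.* Take $Z$, $a$ and $\lambda$ from §2.2. Applying Theorem 3.2 to the restriction of $D$ to each support gives

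$$\sum_{j\in S}\lambda_j^2\le\kappa_ra^2\qquad(S\in\mathcal F).\tag{5}$$

Let $\Psi=\sum_{j=1}^p\psi(\lambda_j)$. By Lemma 2.3(ii), $\lambda$ vanishes on $S_*$, so $\Psi\ge k$. The coordinates in $S_*$ contribute $k+a^2$ to $\mathbb E\operatorname{dist}^2(z,Z)$. By (3), every other coordinate contributes at least $\psi(\lambda_j)$. Thus

$$N(J)\ge a^2+\Psi.\tag{6}$$

On the other hand, for $\beta$ supported in $S\in\mathcal F$,

$$\Phi(J_\lambda,\beta)\le\sum_{j\in S}(1+\lambda_j^2)+\sum_{j\notin S}\psi(\lambda_j)\le k+\kappa_ra^2+\Psi .$$

If $r=1$, this is at most $N(J)+k$. If $r\ge2$, it is at most $\kappa_ra^2+2\Psi\le\kappa_rN(J)$. The last claim follows from Lemma 2.2. □

Call $\mathcal F$ *balanced* if every feature lies in equally many of its members. Examples are unions of equal groups, runs on a cycle, and connected sets in a periodic grid. For such families, let $t^2=\sum_j\lambda_j^2/p$. Averaging (5) over $\mathcal F$ gives $kt^2\le\kappa_ra^2$, and Jensen's inequality gives $\Psi\ge p\psi(t)$. By (6),

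$$N(J)\ge\min_{t\ge0}\Big\{\frac{kt^2}{\kappa_r}+p\psi(t)\Big\}\ge\Big(\frac2{\kappa_r}-o(1)\Big)k\log\frac pk\tag{7}$$

as $p/k\to\infty$ with $r$ fixed. The last step holds because $p\psi(t)\ge k(p/k)^{\epsilon/2-o(1)}$ whenever $t^2\le(2-\epsilon)\log(p/k)$.

For comparison, put $\tau=\sqrt{2\log(p/k)}$. The ordinary Lasso satisfies

$$U(\tau\|\cdot\|_1)\le k(1+\tau^2)+p\psi(\tau)\le2k\log(ep/k).\tag{8}$$

Grouping penalties are often designed for signals whose nonzero entries have equal magnitude. The logarithm persists for these signals too.

**Proposition 3.4.** *Let $\Sigma=I$, let $\mathcal F$ be balanced, and let $J$ be nonconstant of local order $r\in\{1,2\}$. There is a $\beta_*$ with $\operatorname{supp}\beta_*\in\mathcal F$, nonzero entries of equal magnitude, and $0\notin\partial J(\beta_*)$, such that, as $p/k\to\infty$,*

$$\min_\eta\Phi(\eta J,\beta_*)\ge\big(2/r^2-o(1)\big)k\log(p/k).$$

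*Proof.* Repeat the construction of Lemma 2.3 with $\|\cdot\|_\infty$ in place of $\|\cdot\|_\Sigma$, and put $\beta_*=\rho u$. By convexity, $u$ can be taken to be a sign vector on $S_*$. As before, $v^Tu=a$ on $Z$, and $D\le a\|\cdot\|_\infty$ on $\mathcal M$.

Run the proof of Theorem 3.2 on a support $S$. The entries of the lexicographic maximum now sum to at most $a$, and $\int q_j\ge\lambda_j/r$. Hence $\sum_{j\in S}\lambda_j\le ra$. By balance, the mean $t$ of all the $\lambda_j$ satisfies $kt\le ra$.

Projecting onto $u/\sqrt k$ and onto the coordinates outside $S_*$ gives

$$\mathbb E\operatorname{dist}^2(z,Z)\ge a^2/k+p\psi(t)-k\ge kt^2/r^2+p\psi(t)-k.$$

Conclude as in (7). □

## 4 GROUP STRUCTURE

We now show that $\kappa_r$ is the best possible constant. Let $\Sigma=I$, split the features into $m$ groups $G$ of size $g$, and let $\mathcal F$ consist of all unions of $s$ groups. Thus $p=mg$ and $k=sg$. Keep $\tau^2=2\log(p/k)$.

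We first recall the standard bound for the Group Lasso $J_{GL}=(\sqrt g+\tau)\sum_G\|\beta_G\|_2$. An active group contributes $g+(\sqrt g+\tau)^2$ to $\Phi$. By Gaussian concentration, a zero group contributes $\mathbb E(\|z_G\|_2-\sqrt g-\tau)_+^2\le2e^{-\tau^2/2}$. Hence

$$U(J_{GL})\le3sg+4s\log(em/s),\tag{9}$$

which is $O(k)$ for large groups.

**Theorem 4.1.** *Let $E_r$ be the infimum of either $N(J)$ or $\operatorname{Risk}(J)$ over penalties of order $r$.*

*(a) If $r$ is fixed, $g\to\infty$ and $p/k\to\infty$, then*

$$E_r=\Big(\frac2{\kappa_r}+o(1)\Big)k\log\frac pk .$$

*(b) If $p\ge2k$ and $g\ge32\log^2(p/k)$, then for all $r$, up to universal constants,*

$$E_r\asymp k+\frac{k}{r^2}\log\frac pk .$$

*Proof.* By Lemma 2.2, it suffices to bound $N$ from below and $U$ from above.

The lower bound in (a) is (7). For (b), we have $N(J)\ge k$ by (6). Splitting the minimum in (7) at $t^2=\frac12\log(p/k)$ and using $\psi(t)\ge e^{-t^2}/3$ also gives $N(J)\ge k\log(p/k)/(3r^2)$.

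For the upper bounds, let $w$ be a polynomial of degree less than $r$, positive and nonincreasing on $[0,1]$. Put $w_i=w(i/g)$ and

$$J(\beta)=\sum_G\sum_{i=1}^gw_i|\beta_G|_{(i)},$$

where $|x|_{(i)}$ is the $i$th largest magnitude in $x$. This is a sum of sorted $\ell_1$ norms (Bogdan et al., 2015), so it is convex. To see that it has order $r$, observe that

$$\sum_{A\subseteq G,\,|A|=l}\ \max_{j\in A}|\beta_j|=\sum_i\binom{g-i}{l-1}|\beta_G|_{(i)}.$$

The coefficients for $l=1,\dots,r$ span the polynomials in $i$ of degree less than $r$.

Suppose that some $t_0\in(0,1]$ satisfies

$$w(t_0)\ge\tau,\qquad w(t)^2\ge4\log(e/t)\ \text{ on }[t_0,1],\qquad t_0\,g\,w(1)^2\ge2\tau^2.\tag{10}$$

We claim that

$$U(J)\le k\Big(6+\int_0^1w^2\Big).\tag{11}$$

On each of the $s$ groups covering the signal, some signed permutation of $(w_i)$ is a subgradient. Together these groups contribute at most $k(1+\int w^2)$.

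On any other group, clipping the $i$th largest magnitude of $z_G$ at $w_i$, for each $i$, produces a subgradient. So the group contributes at most $\sum_i\mathbb E(|z_G|_{(i)}-w_i)_+^2$. The terms with $i\le t_0g$ total at most $g\psi(\tau)\le gk/p$. For $i>t_0g$ and $x\ge w_i$, a union bound and (10) give

$$\Pr(|z_G|_{(i)}>x)\le(eg/i)^ie^{-ix^2/2}\le e^{-ix^2/4}.$$

On integrating, each such term is at most $4e^{-iw_i^2/4}\le4k/p$. The remaining groups therefore contribute at most $5k$, which proves (11).

Let $q$ attain the minimum in (4). For (a), take $w=\tau(q+\epsilon)$, and fix $t_0$ with $q(t_0)\ge1-\epsilon$. Then (10) holds once $g$ and $\tau$ are large. Apply (11) and let $\epsilon\to0$.

For (b), we may assume $r\le\lceil\tau\rceil\le2\tau$, since order $\lceil\tau\rceil$ will already give $O(k)$. Take $t_0=1/(4r^2)$ and

$$w=2\tau q+Cb,\qquad b(t)=\sum_{l=0}^{r-1}\frac{(1-t)^l}{l+1}.$$

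Markov's inequality for polynomials gives $|q'|\le2r^2$ on $[0,1]$, so $w(t_0)\ge\tau$. For $t\ge t_0$, the terms with $l<1/(2\sqrt t)$ show that $b(t)\ge\frac12\log(1+1/(2\sqrt t))$. So the second condition in (10) holds for a universal $C\ge2$. The third holds because $g\ge8\tau^4$. Finally, $b(t)\le\log(e/t)$, and Lemma 3.1 gives $\int w^2=O(1+\tau^2/r^2)$. □

Comparing part (a) with its case $r=1$ shows that the constant in Theorem 3.3 is sharp. For $r=2$, the penalty in the proof is

$$\epsilon\tau\|\beta\|_1+\frac\tau g\sum_G\ \sum_{i<j\in G}\max(|\beta_i|,|\beta_j|).$$

This is OSCAR on the graph that joins features in the same group. It is therefore asymptotically optimal among all convex pairwise penalties.

Nonconvex terms, as used in the PEN, matter for large $r$. Suppose instead that every summand of $J$ is convex. Then the set $Z$ in Theorem 3.2 is a Minkowski sum of sign-invariant sets, each supported on at most $r$ coordinates. Coordinate $j$ comes first within such a support with conditional probability at least $(1-t)^{r-1}$. Hence $q_j(t)\ge\lambda_j(1-t)^{r-1}$, and $\kappa_r$ may be replaced by $2r-1$ in (5) and (7). Reaching $O(k)$ with convex terms thus requires $r\gtrsim\log(p/k)$, whereas $r\asymp\sqrt{\log(p/k)}$ suffices when only the sum is convex.

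## 5 COORDINATE DESCENT

An attraction of the PEN is that it can be fitted one coordinate at a time, although it is neither smooth nor separable. This property has a statistical cost. The forward implication below is a form of the regularity condition of Tseng (2001).

**Proposition 5.1.** *A penalty $J$ has local order 1 if and only if, for all $X$ and $y$, every coordinatewise minimizer of $\frac12\|y-X\beta\|_2^2+J(\beta)$ is a global minimizer. Every convex PEN has local order 1.*

*Proof.* Under local order 1, the derivative of the objective in direction $h$ is the sum of its derivatives in the directions $h_je_j$. These are nonnegative at a coordinatewise minimizer.

Conversely, let $v$ lie in the smallest box containing $\partial J(\beta)$, and take $X=I$ and $y=\beta+v$. Then $\beta$ is a coordinatewise minimizer, and hence a global one, so $v\in\partial J(\beta)$. Thus $\partial J(\beta)$ is a box, and its support function $J'(\beta;\cdot)$ is separable.

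For the PEN, $J'(\beta;h)=2\sum_j(P|\beta|)_jd_j$, where $d_j=\operatorname{sgn}(\beta_j)h_j$ if $\beta_j\ne0$, and $d_j=|h_j|$ otherwise. □

By Theorem 3.3, with uncorrelated features no choice of $P$ lowers $N$ by more than $k$ relative to the best weighted Lasso. In the model of §4, every PEN needs $(2-o(1))k\log(p/k)$ observations, just as the Lasso does. By Proposition 3.4, sign invariance and homogeneity, this is so even when the signal is the indicator vector of a suitable union of groups.

## 6 CORRELATED FEATURES

Let $\chi$ be the condition number of $\Sigma$. The comparison of §3 extends to every design, at the cost of a factor proportional to $\chi$.

**Theorem 6.1.** *For every $\Sigma$, every $\mathcal F$, and every penalty $J$ of local order $r$, some weighted Lasso has $U(J_\lambda)\le9\kappa_r\chi N(J)$.*

*Proof.* Use the notation of §2.2. By (3), $\mathbb E\operatorname{dist}^2(z,\Sigma^{-1/2}Q)\le N(J)$. By Theorem 3.2, $\|\lambda_S\|_2^2\le\kappa_ra^2\|\Sigma\|$ for $S\in\mathcal F$.

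If $\beta$ is supported in $S$, every point of $Q$ is within $2\|\lambda_S\|_2$ of $\partial J_\lambda(\beta)$. Hence $\Phi(J_\lambda,\beta)^{1/2}\le N(J)^{1/2}+2a\sqrt{\kappa_r\chi}$. Now use $a^2\le N(J)$. □

For the lower bounds we need a second property of low order functions. Gaussian noise that is nondegenerate on every $r$ coordinates smooths them, even if the noise is confined to a subspace.

**Lemma 6.2.** *Let $D$ be a seminorm of order $r$ on $\mathbb R^d$. Let $\xi\sim\mathcal N(0,\Gamma)$, where $\Gamma$ may be singular but $\Gamma_{AA}\succeq I$ whenever $|A|\le r$. Then $D(e_j)\le9\sqrt d\ \mathbb ED(\xi)$ for every $j$.*

*Proof.* Put $\lambda=D(e_j)$ and $\phi(x)=D'(x;e_j)$, so that $|\phi|\le\lambda$. The function $f(t)=\mathbb ED(\xi+te_j)$ is convex and even, with right derivative $F(t)=\mathbb E\phi(\xi+te_j)$. Differentiating (2) and shifting the Gaussian density of each $\xi_A$ gives

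$$F(t)=\sum_{A\ni j}c_A\,\mathbb E\big[\phi(\xi_A)\exp(t\ell_A-t^2\sigma_A^2/2)\big].$$

Here $\ell_A=e_j^T(\Gamma_{AA})^{-1}\xi_A$ is Gaussian with variance $\sigma_A^2\le1$.

So $F$ extends to an entire function with $|F(x+iy)|\le3^d\lambda e^{y^2/2}$, while $|F|\le\lambda$ on the real line. Put $b=\frac32\sqrt d$. Hadamard's three-lines theorem gives

$$|F(x+iy)|\le\lambda e^{b|y|}\qquad\text{for }|y|\le\sqrt{2d}.$$

Cauchy's estimate on circles of radius $1/b$ then gives $|F'|\le eb\lambda$ on the real line.

Since $f$ is even, $F(0)=0$. By Jensen's inequality and Taylor's theorem,

$$\lambda t\le f(t)\le f(0)+eb\lambda t^2/2.$$

Taking $t=1/(eb)$ gives $\lambda\le2ebf(0)\le9\sqrt d\,f(0)$. □

From now on, $\mathcal F$ consists of all $k$-element sets. Split the features into $m$ clusters of size $g=r+1$. Let $\Pi$ be the projection onto vectors that are constant on each cluster, and put

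$$\Sigma=\Pi+\chi^{-1}(I-\Pi).\tag{12}$$

Up to a scalar, this is a correlation matrix with equicorrelated blocks, as in §1.

**Theorem 6.3.** *Let $2\le k\le m$, $\chi\ge1$ and $K=\min\{p,\chi k\}$. For the design (12), every penalty of local order $r$ has*

$$N(J)\ge\frac{K\log(ep/K)}{244\,(r+1)^7}.$$

*The same bound holds for $\operatorname{Risk}(J)$ if $J$ has order $r$. The Lasso achieves $U\le2\chi k\log(ep/k)$. A penalty of order $r+1$ achieves $U\le3k(r+1)+4k\log(ep/k)$, whatever the value of $\chi$.*

*Proof.* Take $Z$, $a$ and $\tilde D$ from §2.2. In each cluster $G$, let $d_G$ maximize $\tilde D$ among the differences $e_i-e_j$ with distinct $i,j\in G$. Put $\omega_G=\tilde D(d_G)$.

Choose any $s=\lfloor k/2\rfloor$ clusters. The seminorm $x\mapsto\tilde D(\sum_Gx_Gd_G)$ on $\mathbb R^s$ has order $r$ and is at most $a\sqrt{2/\chi}\,\|x\|_2$. By Theorem 3.2, the corresponding $\omega_G^2$ sum to at most $2g^2a^2/\chi$. Apply this to the $s$ largest $\omega_G$. Since $k/3\le s\le m/2$, at least $m/2$ clusters satisfy

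$$\omega_G^2\le6g^2N(J)/K.\tag{13}$$

Within a cluster, let $\xi\sim\mathcal N(0,gI-\mathbf 1\mathbf 1^T)$. This covariance satisfies the hypothesis of Lemma 6.2. The entries of $\xi$ sum to zero, so $\xi$ is a nonnegative combination of differences $e_i-e_j$ with total weight $\|\xi\|_1/2$. Hence $\mathbb E\tilde D(\xi)\le g^{3/2}\omega_G/2$, and the lemma gives $\tilde D(e_j)\le\frac92g^2\omega_G$ for $j\in G$. Every cluster satisfying (13) therefore has

$$\tilde D(\mathbf 1_G/\sqrt g)^2\le122\,g^7N(J)/K=:x.$$

The vectors $\mathbf 1_G/\sqrt g$ are orthonormal and are fixed by $\Sigma^{-1/2}$. Projecting onto them and using (3) gives

$$N(J)\ge\tfrac m2\psi(\sqrt x)\ge\tfrac m6e^{-x}.$$

Thus $e^{2x}\ge xe^x\ge ep/K$, which is the claimed bound. Lemma 2.2 transfers it to the risk.

For the Lasso, use $\operatorname{dist}^2(z,\Sigma^{-1/2}V)\le\chi\operatorname{dist}^2(\Sigma^{1/2}z,V)$ with $V$ the subdifferential. The entries of $\Sigma^{1/2}z$ have variance at most 1, so the calculation in (8) applies.

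Finally, $\sum_G\|\beta_G\|_\Sigma$ has order $r+1$. In the coordinates $\Sigma^{1/2}\beta$ it is the Group Lasso, with at most $k$ active groups. So (9), with $s=k$, applies to a suitable multiple of it. □

For fixed $r$ and $\chi\le\sqrt{p/k}$, the Lasso is thus optimal on this design, up to a constant, among all penalties of order $r$. One more order removes the factor $\chi$. The case $r=1$ also shows that the dependence on $\chi$ in Theorem 6.1 cannot be improved for pairwise penalties. Zhang et al. (2017, Corollary 1) give an analogous bound for separable penalties, without the logarithm.

Overlapping dependencies are much harder than disjoint clusters. The design below is built from a sparse parity-check matrix, an idea taken from Kelner et al. (2021, 2022).

**Theorem 6.4.** *For every $\epsilon\in(0,1)$ there are constants $k$ and $c>0$ with the following property. For all large $p$, there is a $\Sigma$ of condition number $p^6$ for which every penalty of local order at most $cp$ has $N(J)\ge(1-\epsilon)p$. Every penalty of order at most $cp$ also has $\operatorname{Risk}(J)\ge(1-\epsilon)p$.*

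*Proof.* We use the following fact (Berinde et al., 2008, Proposition 6 and the proof of Theorem 1). For $r\le p/2$, there is a 0/1 matrix $H$ with $p$ columns, $O(r\log(p/r))$ rows, and $d=O(\log(p/r))$ ones per column, such that $\|Hx\|_1\ge\frac d2\|x\|_1$ for all $r$-sparse $x$.

Take $r=\lceil cp\rceil$, with $c$ so small that $H$ has at most $\epsilon p/4$ rows. Then $d\le d_0$ for a constant $d_0$ depending only on $\epsilon$. Put $k=\lceil4d_0/\epsilon\rceil$, and split each row into as few pieces as possible with at most $k$ ones each. This does not decrease $\|Hx\|_1$, and it leaves at most $\epsilon p/2$ rows. In particular,

$$\|Hx\|_2\ge\|x\|_2/(2\sqrt p)\qquad\text{for $r$-sparse }x.$$

Let $\Pi$ be the projection onto $\ker H$, and define $\Sigma$ by (12) with $\chi=p^6$. Take $Z$, $a$ and $\tilde D$ from §2.2, so that $a\le\sqrt p$. Each row $h$ of $H$ is $k$-sparse and orthogonal to $\ker H$. Hence $\tilde D(h)\le a\|h\|_\Sigma\le\sqrt k\,p^{-5/2}$.

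Apply Lemma 6.2 to $\xi=2\sqrt p\,H^T\gamma$, with $\gamma$ standard Gaussian. We have $\mathbb E\tilde D(\xi)\le2\sqrt k/p$, so $\lambda_j\le18\sqrt{k/p}$ for all $j$. Thus $Z$ lies in a ball of radius $18\sqrt k$. Since $\Pi\Sigma^{-1/2}=\Pi$,

$$\sqrt{N(J)}\ge\big(\mathbb E\operatorname{dist}^2(\Pi z,\Pi Z)\big)^{1/2}\ge\sqrt{(1-\epsilon/2)p}-18\sqrt k .$$

This proves the first claim for large $p$. Lemma 2.2 gives the second. □

On this design, unpenalized least squares has risk $p$, while best subset selection has risk $O(\log p)$.

## 7 CONCLUSION

The number of coefficients that interact in a convex penalty limits how much structure it can use. With uncorrelated features, pairwise terms gain at most a factor of 3 over a weighted Lasso, and terms of order $r$ gain at most $\kappa_r$. Both constants are sharp. With correlated features, each additional order handles designs that defeat all lower orders, and some designs defeat every order up to a constant fraction of $p$.

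These results concern the worst signal in a model defined by supports. They do not cover models that tie the signed values of coefficients together, where fusion penalties can gain more. Nor do they rule out nonconvex penalties, or penalties whose auxiliary variables induce high order interactions. It remains open to find the exact gain for a prescribed distribution of signal amplitudes, and to compute the best pairwise penalty for a given $\Sigma$ and $\mathcal F$.

## References

Amelunxen, D., Lotz, M., McCoy, M. B., & Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, *3*, 224–294.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H., & Strauss, M. J. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. arXiv:0804.4666.

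Bogdan, M., van den Berg, E., Sabatti, C., Su, W., & Candès, E. J. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, *9*, 1103–1140.

Bondell, H. D., & Reich, B. J. (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, *64*, 115–123.

Foygel, R., & Mackey, L. (2014). Corrupted sensing: novel guarantees for separating structured signals. *IEEE Trans. Inform. Theory*, *60*, 1223–1247.

Kelner, J. A., Koehler, F., Meka, R., & Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kelner, J. A., Koehler, F., Meka, R., & Rohatgi, D. (2022). Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.

Linial, N., & Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*, *10*, 349–365.

Lorbert, A., Eis, D., Kostina, V., Blei, D. M., & Ramadge, P. J. (2010). Exploiting covariate similarity in sparse regression via the Pairwise Elastic Net. *AISTATS*, JMLR W&CP 9.

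Owen, G. (1972). Multilinear extensions of games. *Management Science*, *18*, P64–P79.

Oymak, S., & Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, *16*, 965–1029.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., & Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory*, *61*, 2886–2908.

Rao, N., Recht, B., & Nowak, R. (2011). Tight measurement bounds for exact recovery of structured sparse signals. arXiv:1106.4355.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Szegő, G. (1975). *Orthogonal Polynomials* (4th ed.). American Mathematical Society.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. Ser. B*, *58*, 267–288.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., & Knight, K. (2005). Sparsity and smoothness via the fused lasso. *J. R. Stat. Soc. Ser. B*, *67*, 91–108.

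Traonmilin, Y., Gribonval, R., & Vaiter, S. (2021). A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.*, *109*, 475–494.

Yang, S., Yuan, L., Lai, Y.-C., Shen, X., Wonka, P., & Ye, J. (2012). Feature grouping and selection over an undirected graph. *KDD*.

Yuan, M., & Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. Ser. B*, *68*, 49–67.

Zhang, Y., Wainwright, M. J., & Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, *11*, 752–799.

Zhou, Y., Jin, R., & Hoi, S. C. H. (2010). Exclusive lasso for multi-task feature selection. *AISTATS*, JMLR W&CP 9.
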